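# The Round Complexity of Quantity-led Energy Negotiation with One Battery

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the peer-to-peer negotiation of Lee, Henriquez-Auba, Poolla and Callaway, one agent proposes quantities and another answers with marginal prices. Their simulations need more rounds as the horizon and the storage capacity grow. We determine how much of this growth a better deterministic rule can remove. We consider two agents, $T$ periods, a line of limited capacity, free spill of surplus, and differentiable, strictly concave utilities with a satiation point. The responding agent owns the only battery, which is lossless, initially empty and not limited by its converter. Let $\tau$ be the least number of periods needed to fill it, capped at $T$, and let $\varepsilon\le10^{-3}$ be the allowed welfare loss in normalized units. We prove 1) that every deterministic protocol needs $\Omega(\tau\log(\tau/\varepsilon)/\log(\tau+1))$ rounds in the worst case, even with exact prices, and 2) that $O(\tau\log(T/\varepsilon)/\log(\tau+1))$ rounds suffice if the line carries four times the per-period bound on solar output and demand, and exploratory offers need not be deliverable by the proposer. The bounds match when $\varepsilon\le1/T$.

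## Nomenclature

*Sets and indices*

- $t\in\{1,\dots,T\}$: periods of unit length, with $(a,c]=\{a+1,\dots,c\}$.
- Superscript $k$: the agent proposing quantities ($q$-agent). Unmarked symbols belong to the agent answering with prices ($\pi$-agent).

*Variables*

- $q_t$, $\pi_t$: energy sent to the $q$-agent, and quoted price.
- $d_t,w_t,s_t$: consumption, spill and state of charge.
- $y_t=e_t-q_t$: net supply of the $\pi$-agent, with partial sums $Y_t$ and $Y_0=0$.

*Parameters*

- $e_t$: solar output.
- $S>0$, $Q\ge1$: battery capacity and line limit.
- $\tau=\min\{T,\lceil S/(Q+1)\rceil\}$: storage duration.

*Notation:* $U_t$ is a utility function, $g_t=U_t'$, and $h_t(\lambda)$ maximizes $U_t(d)-\lambda d$ over $d\ge0$, with maximum $\varphi_t(\lambda)$. We write $\bar U_t(z)=\max_{0\le d\le z}U_t(d)$ and $r_+=\max\{r,0\}$.

## I. Introduction

In a microgrid supplied by solar panels and batteries, even an optimal price may leave the battery dispatch undetermined. Lee, Henriquez-Auba, Poolla and Callaway [1] therefore let agents agree on quantities. In their bounded cobweb algorithm, a $q$-agent proposes a trade for every period and a $\pi$-agent answers with its marginal prices. They prove convergence for two agents and one period, where storage plays no role. In their multi-period simulations, the number of rounds rises with the horizon and with the storage capacity.

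This paper asks whether such growth is a defect of the update rule or is forced by the messages. A reply contains $T$ prices, so one might hope to search all periods in parallel and finish in logarithmically many rounds. We show that a large battery rules this out. It equalizes prices across periods, and a reply may then disclose little more than the time of the worst shortage.

The best earlier guarantee we know for this exchange comes from general convex optimization. A reply is a supergradient, so the center-of-gravity method needs $O(T\log(T/\varepsilon))$ rounds [2]. That method is optimal for arbitrary convex functions [2], [3], but those lower bounds do not apply to separable utilities coupled by one battery. Fast algorithms for storage dispatch [4], [5] have direct access to each period's cost function. The equilibrium algorithms of [6] ask the opposite question, posting prices and observing demand. We know of no earlier lower bound that ties the length of a quantity-led negotiation to storage.

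We borrow several ideas. Our adversary is a resisting oracle built on a maximum of coordinates, as in [2]. Our protocol bisects prices through minimum cuts, as in total variation minimization [7], [8], and ends with an accuracy certificate in the sense of [9]. One step recovers a vector from the location of its largest entry after chosen offsets are added. Carlini *et al.* [10] study that problem and the corresponding counting bound.

Our contributions, all for the two-agent, one-battery model, are as follows.

1. In Section II, we define a class of deterministic protocols that includes the bounded cobweb and permits unlimited computation and memory.
2. In Section III, we prove that every such protocol needs $\Omega(\tau\log(\tau/\varepsilon)/\log(\tau+1))$ rounds for $\varepsilon\le10^{-3}$ (Theorem 4). The main difficulty is that an exact price from a strictly concave utility could carry unlimited information.
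3. In Section IV, we give a protocol with $O(\tau\log(T/\varepsilon)/\log(\tau+1))$ rounds for $Q\ge4$, using exploratory offers (Theorem 9). It matches the lower bound for $\varepsilon\le\min\{10^{-3},1/T\}$, and it improves on the center-of-gravity bound even when $\tau=T$.

## II. Quantity-led Negotiation

### A. Trading model

We scale energy and money so that $e_t,e^k_t\in[0,1]$ and each utility has $g_t(0)\le1$ and $g_t(1)\le0$. The last condition assumes that demand saturates, as it does for quadratic utilities. All utilities are differentiable and strictly concave on $[0,\infty)$. Hence $h_t$ is continuous and nonincreasing on $[0,\infty)$, takes values in $[0,1]$, and has $h_t(1)=0$. The function $\bar U_t$ is concave with slopes in $[0,1]$.

Given an offer $q$, the $\pi$-agent solves

$$
\begin{aligned}
V(y)=\max\ &\sum_t U_t(d_t)\\
\text{s.t. }\ \pi_t:\ &s_t=s_{t-1}+y_t-d_t-w_t,\\
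&0\le s_t\le S,\quad d_t,w_t\ge0,\quad s_0=0.
\end{aligned}\tag{1}
$$

It replies with a multiplier vector $\pi$. The problem is feasible exactly when

$$Y_t\ge0\quad\text{and}\quad Y_t-Y_a\ge-S\qquad\text{for all }a<t.\tag{2}$$

The $q$-agent has no battery, so a trade is feasible for it when $e^k+q\ge0$. A trade that is feasible for both agents has welfare

$$W(q)=V(e-q)+\sum_t\bar U^k_t(e^k_t+q_t).$$

The centralized optimum $W^\star$ is the value of (1) with supply $e+e^k$ and both consumers. It is attained by a trade in $[-1,1]^T$.

A *protocol* is a deterministic rule that knows all data except $U_1,\dots,U_T$. In each round it makes an offer satisfying $|q_t|\le Q$ and (2), and it receives a reply. Only its final trade must also be feasible for the $q$-agent. Let $R(T,S,Q,\varepsilon)$ be the least number of rounds in which a protocol guarantees $W(q)\ge W^\star-\varepsilon$ for all instances and all valid replies.

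### B. Properties of replies

**Remark 1** (Optimality conditions). *Put $\pi_{T+1}=0$. A feasible dispatch is optimal with multiplier $\pi\ge0$ exactly when, for $t=1,\dots,T$,*

$$
\begin{gathered}
d_t=h_t(\pi_t),\qquad \pi_tw_t=0,\\
\pi_{t+1}>\pi_t\Rightarrow s_t=S,\qquad \pi_{t+1}<\pi_t\Rightarrow s_t=0.
\end{gathered}\tag{3}
$$

These are the Karush–Kuhn–Tucker conditions, as in [1, Sec. II]. The multipliers are the minimizers over $p\ge0$ of the dual function

$$D(p)=\sum_{t=1}^T\big[\varphi_t(p_t)+p_ty_t+S(p_{t+1}-p_t)_+\big],\qquad p_{T+1}=0.$$

**Remark 2** (Summation by parts). *For any vector $p$ and any path $s$ in $[0,S]$,*

$$\sum_{t=a+1}^c p_t(s_t-s_{t-1})+S\sum_{t=a}^c(p_{t+1}-p_t)_+=B(p,s)+p_{c+1}s_c-p_as_a,\tag{4}$$

*where*

$$B(p,s)=\sum_{t=a}^c\big[(S-s_t)(p_{t+1}-p_t)_++s_t(p_t-p_{t+1})_+\big]\ge0.$$

Thus $B=0$ exactly when $p$ rises only at a full battery and falls only at an empty one. On the whole horizon we take $p_0\ge p_1$ and $p_{T+1}=0$, so the terms with $t=0$ and both boundary terms vanish.

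**Remark 3** (Slow dispatch). *Some optimal dispatch has $s_T=0$ and $|s_t-s_{t-1}|\le|y_t-d_t|$ for all $t$.*

Take an optimal dispatch minimizing $\sum_ts_t$. It has $s_T=0$, since leftover energy can be spilled. If $w_t>0$ then $s_{t-1}=0$, since otherwise some spill could be moved one period earlier. The inequality follows.

In particular, a converter rating above $Q+1$ would change neither $V$ nor the replies. The same argument gives a centralized optimum $(d^\star,d^{k\star},w^\star,s^\star)$ with

$$s^\star_0=s^\star_T=0,\qquad|s^\star_t-s^\star_{t-1}|\le2.\tag{5}$$

**Remark 4** (The bounded cobweb). *On these instances, Algorithm 1 of [1] is a protocol.*

Its offers stay in $[-1,1]^T$, and its replies contain two further items. The first is a projection of an infeasible offer, which a protocol can compute from (2). The second is a flag stating that the $\pi$-agent weakly prefers the trade to no trade. With one $q$-agent this flag is always true, because $V(e)\le V(e-q)+\pi\cdot q$.

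## III. A Lower Bound for Every Protocol

Put $n=\tau$, so that $(n-1)(Q+1)<S$. We hide nearly inflexible loads $x\in(\frac14,\frac34)^n$ in the first $n$ periods. Write $X_i=x_1+\dots+x_i$ and $X_0=0$.

Later loads will be worth more to the $\pi$-agent than earlier ones. It therefore covers a shortage by shedding its earliest loads and storing the energy, which produces a single positive price. The $q$-agent will value earlier energy more, so a good trade must match each load separately.

### A. The instances and the adversary

Let $e_t=1$ and $e^k_t=0$ for all $t$. For $t\le n$, set

$$g^k_t(d)=\frac{3n+1-t-d}{8n}\qquad(0\le d\le\tfrac34),$$

and continue $g^k_t$ linearly from $d=\frac34$ through $g^k_t(1)=0$. For $t>n$, both agents have utility $-d^2$. None of these data depends on $x$.

Fix a protocol with $K$ rounds. We first specify the replies for each $x$, and then construct utilities that produce them.

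The adversary keeps a list of *marks*. A mark is a pair $(i,z)$, with index $i$, offset $z$, position $X_i-z$, and an attached price. The initial marks are $(i,0)$ for $i=0,\dots,n$, with prices $\beta_i=\frac12+\frac i{2n}$. Each offer is answered as follows.

1. Put $Z_i=Y_i$ for $i<n$ and $Z_n=\min_{t\ge n}Y_t$. Let $m\in\{0,\dots,n\}$ maximize $X_m-Z_m$, and call the maximum $\sigma$. By (2), $0\le\sigma\le X_m$.
2. If $(m,Z_m)$ is not yet a mark, add it. Give it the average of the prices of the nearest marks below and above its position $\sigma$.
3. Let $\bar m=m$ if $m<n$. Otherwise let $\bar m$ be the first $t\ge n$ with $Y_t=Z_n$. Reply with the price of $(m,Z_m)$ in periods $t\le\bar m$, and with $0$ afterwards.

Call $x$ *regular* if, throughout the run, $m$ is unique and distinct marks have distinct positions. By induction only finitely many histories can occur, and each tie confines $x$ to a hyperplane. Hence almost every $x$ is regular. For regular $x$, the prices of the marks increase strictly with their positions.

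### B. Analysis

**Lemma 1** (Realization). *Let $x$ be regular. For every sufficiently small $\eta>0$, there are utilities $U_1,\dots,U_n$ in the model for which all $K$ replies are valid. They satisfy $g_t\ge\frac12$ on $[0,x_t]$ and $g_t(x_t+\eta)\le0$.*

**Proof:** We prescribe the demand curves. Set

$$h_t(\lambda)=x_t+\eta(\beta_{t-1}-\lambda)\ \text{ for }\lambda\le\beta_{t-1},\qquad h_t(\lambda)=0\ \text{ for }\lambda\ge\beta_t.$$

Consider a round with $m\ge1$. Its position $\sigma$ lies in $(X_{j-1},X_j]$ for some $j\le m$, so its price $\lambda$ lies in $(\beta_{j-1},\beta_j]$. We require

$$\sum_{t\le m}h_t(\lambda)=Z_m.\tag{6}$$

If $\lambda=\beta_j$, the mark is $(j,0)$ and (6) already holds. Otherwise (6) says

$$h_j(\lambda)=X_j-\sigma-\eta\sum_{j<t\le m}(\beta_{t-1}-\lambda).$$

Each price belongs to only one mark. At $\eta=0$, the finitely many values required of $h_j$ lie in $(0,x_j)$ and decrease strictly in $\lambda$. This remains true for small $\eta$. Interpolate them linearly on $[\beta_{j-1},\beta_j]$.

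Now $h_t$ is a continuous, strictly decreasing bijection from $(-\infty,\beta_t]$ to $[0,\infty)$. Let $g_t$ be its inverse and $U_t(d)=\int_0^dg_t$. For $\eta<\frac14$ these utilities belong to the model and satisfy the stated bounds.

It remains to verify (3) in each round. Let the agent consume $d_t=h_t(\pi_t)$, with no spill through period $\bar m$. If $m\ge1$, the state of charge is as follows.

- For $t<j$, it is $Y_t\in[0,S]$.
- For $j\le t<m$, it is at most $Y_t\le S$. By (6) and uniqueness of the maximizer,
$$s_t=Y_t-Z_m+\sum_{t<i\le m}h_i(\lambda)\ge\sigma-(X_t-Z_t)>0.$$
- For $m\le t\le\bar m$, it is $Y_t-Y_{\bar m}$, which lies in $[0,S]$ by the choice of $\bar m$ and (2).

Thus $s_{\bar m}=0$, which also holds when $m=0$. After $\bar m$ the price is zero, and we spill only what would overflow. No overflow can occur before period $n$.

Consider $t>\bar m$ before the first overflow. If $m=n$, then $s_t=Y_t-Y_{\bar m}\ge0$. If $m<n$, put $i=\min\{t,n\}$. Then

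$$s_t\ge\sigma-(X_i-Z_i)-n\eta,$$

which is positive for small $\eta$. If instead the latest overflow was in period $a\ge n$, then $s_t=S+Y_t-Y_a\ge0$ by (2).

The dispatch is therefore feasible. It spills only at price zero, and the price changes only by falling at an empty battery. Hence (3) holds. $\square$

A reply discloses $m$ and the place of one new mark among the old ones. Counting these places directly would allow about $\log(nK)$ bits per round. The next lemma removes the dependence on $K$.

**Lemma 2** (Few histories). *Regular vectors $x$ produce at most $(6(n+1)^3)^K$ different sequences of replies.*

**Proof:** The offsets of the marks with index $j$ cut the real line into open intervals, which we call $j$-cells. For each ordered pair $j\ne m$, keep an open interval $I_{jm}$ containing $X_j-X_m$, initially $\mathbb R$. We record each round by a triple.

If $(m,Z_m)$ is already a mark, or if the nearest mark below it has index $m$, record $(m,m,1)$. Together with the earlier rounds, this determines the reply.

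Otherwise let $j\ne m$ be the index of the nearest mark below. A mark $(j,z)$ lies below $\sigma$ exactly when $z>Z_m+X_j-X_m$. Hence the $j$-cell $C$ containing $Z_m+X_j-X_m$ identifies that nearest mark, and so determines the reply.

Order the $j$-cells meeting $Z_m+I_{jm}$ by decreasing length, breaking ties from left to right. Let $\rho$ be the rank of $C$. Record $(m,j,\rho)$ and replace $I_{jm}$ by $I_{jm}\cap(C-Z_m)$. By induction, the records determine all offers, marks, intervals and replies.

Let $\Phi$ count the triples $(j,m,C')$ in which $j\ne m$ and $C'$ is a $j$-cell strictly shorter than $I_{jm}$. Initially $\Phi=0$.

Among the cells meeting an interval, only the two outermost can be as long as that interval. So at least $\rho-2$ of the first $\rho$ cells are counted for $(j,m)$ before the update. None is counted afterwards, since the new $I_{jm}$ is no longer than $C$. The update therefore lowers $\Phi$ by at least $\rho-2$. Adding a mark splits one cell and raises $\Phi$ by at most $2n$.

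Since $\Phi\ge0$, the $K$ recorded ranks sum to at most $(2n+2)K$. The number of records is thus at most

$$(n+1)^{2K}\binom{(2n+2)K}{K}\le\big(2\mathrm e\,(n+1)^3\big)^K.\qquad\square$$

**Lemma 3** (Good trades locate the loads). *In an instance from Lemma 1, every trade feasible for both agents satisfies*

$$\sum_{t\le n}|Y_t-X_t|\le16n\,\big(W^\star-W(q)+n\eta\big).$$

**Proof:** Consider the dispatch that consumes $x_t$ and sells $1-x_t$ for $t\le n$, and leaves the battery idle. Its welfare $W^\circ$ is at most $W^\star$. Put

$$\mu_t=g^k_t(1-x_t)=\frac{3n-t+x_t}{8n}.$$

Then $\frac14<\mu_t<\frac38$ and $\mu_t-\mu_{t+1}\ge\frac1{16n}$. Concavity and Lemma 1 give

$$
\begin{aligned}
\bar U^k_t(q_t)&\le U^k_t(1-x_t)+\mu_t(q_t-1+x_t),\\
U_t(d)&\le U_t(x_t)+\mu_t(d-x_t)-\tfrac18|d-x_t|+\eta.
\end{aligned}
$$

The second line uses $g_t\ge\mu_t+\frac18$ when $d\le x_t$, and $U_t(d)\le U_t(x_t)+\eta$ otherwise.

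Apply these bounds to an optimal dispatch for $q$, and substitute $q_t+d_t-1=s_{t-1}-s_t-w_t$. Periods after $n$ contribute no positive utility. Summation by parts yields

$$W^\circ-W(q)+n\eta\ge\frac1{16n}\sum_{t\le n}s_t+\frac18\sum_{t\le n}\big(w_t+|d_t-x_t|\big).$$

The lemma now follows from $Y_t-X_t=s_t+\sum_{i\le t}(w_i+d_i-x_i)$. $\square$

**Theorem 4** (Lower bound). *For $T\ge1$, $S>0$, $Q\ge1$ and $0<\varepsilon\le10^{-3}$,*

$$R(T,S,Q,\varepsilon)\ge\max\left\{\frac\tau5,\ \frac{\tau\ln\frac1{174\varepsilon}}{\ln\big(6(\tau+1)^3\big)}\right\}=\Omega\!\left(\frac{\tau\log(\tau/\varepsilon)}{\log(\tau+1)}\right).$$

**Proof:** Suppose the protocol always loses at most $\varepsilon$. For regular $x$, its output depends only on the adversary's replies, and hence not on $\eta$. Letting $\eta\to0$ in Lemmas 1 and 3 gives

$$\sum_{t\le n}|Y_t-X_t|\le16n\varepsilon.\tag{7}$$

The map $x\mapsto X$ preserves volume. So one output satisfies (7) on a set of $x$ with volume at most $(32n\varepsilon)^n/n!\le(32\mathrm e\,\varepsilon)^n$. The regular vectors have volume $2^{-n}$. By Lemma 2,

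$$\big(6(n+1)^3\big)^K(32\mathrm e\,\varepsilon)^n\ge2^{-n}.$$

Since $64\mathrm e<174$, this proves the second bound.

For the first bound, take a regular $x\in(\frac38,\frac58)^n$. For each round with $m\ge1$, protect the indices $m$, $j-1$ and $j$, where $X_{j-1}<\sigma\le X_j$. Lower $X_i$ by $\frac18$ at every unprotected index $i\ge1$.

The new loads still lie in $(\frac14,\frac34)^n$. Every maximizer is unchanged. So is the order of the marks, because each added mark keeps its position between two consecutive protected values $X_{j-1},X_j$. The new vector is therefore regular and produces the same output. Applying (7) to both vectors gives $(n-3K)/8\le32n\varepsilon$, so $K\ge n/5$. $\square$

The bound does not rest on an unfavorable choice among multipliers. The explicit quote in [1] is $g_t(d_t)=\min\{\pi_t,g_t(0)\}$. In our instances $g_t(0)$ does not depend on $x$, so that quote discloses nothing more. Also, whenever the $q$-agent could honor an offer, the spill in Lemma 1 is ordinary solar curtailment.

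The direction of the exchange matters. Suppose that strictly decreasing prices in $(0,\frac12)$ were posted to the same battery owner. It would leave its battery idle and sell within $\eta$ of $1-x_t$ in each period $t\le n$, revealing every load to that accuracy in one round.

## IV. A Matching Protocol

Assume $Q\ge4$ and $\varepsilon\le\frac12$. Set

$$\eta=\frac{\varepsilon}{4T^2},\qquad b=\lceil\tau^{1/3}\rceil,\qquad L=\Big\lceil\frac{2S}{Q+1}\Big\rceil.$$

These parameters satisfy

$$b\le\tau,\quad 2(b-1)<S<(Q-1)L,\quad L\le\lceil S/2\rceil,\quad\min\{L,T\}\le2\tau.\tag{8}$$

Fix a centralized optimum satisfying (5), with multiplier $\pi^\star$.

> **Algorithm 1.**
>
> 1. Divide the horizon into segments, each of which is short or has a narrow price range (Lemma 6).
> 2. Measure each period's demand at both ends of its price range (Lemma 7).
> 3. Use these measurements to query all short segments in parallel (Lemma 8). Optimize each segment and join the results.

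### A. Minimum cuts from offers

A *cut query* consists of an interval $(a,c]$, a price $\lambda\in[0,1]$, numbers $y_t\in[-3,3]$ on the interval, and two end bits $\chi_a,\chi_{c+1}$. We allow $\chi_a=0$ only if $a\ge L$, and $\chi_{c+1}=1$ only if $c\le T-L$. An answer is a minimizer, over $\chi_{a+1},\dots,\chi_c\in\{0,1\}$, of

$$F(\chi)=\sum_{t=a+1}^c\chi_t\big(y_t-h_t(\lambda)\big)+S\sum_{t=a}^c(\chi_{t+1}-\chi_t)_+.\tag{9}$$

**Lemma 5** (Parallel cuts). *Any collection of cut queries whose intervals are separated by at least $2L$ periods can be answered in one round.*

**Proof:** Beside each end of each interval place a pad of $L$ periods, shortened if it leaves the horizon. On a pad set $y_t=Q$ if the end bit is $0$, and $y_t=1-Q$ if it is $1$. Set $y_t=0$ in all remaining periods. Let $F^\lambda$ denote (9) on the whole horizon, with $\chi_0=1$ and $\chi_{T+1}=0$.

We first show that one round gives a minimizer of $F^\lambda$ for every $\lambda\ge0$. To make $y$ feasible, put $\tilde s_0=0$ and

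$$y'_t=\max\{y_t,-\tilde s_{t-1}\},\qquad\tilde s_t=\min\{S,\tilde s_{t-1}+y'_t\}.$$

Offer $q=e-y'$, which respects the line limit. Let $\pi$ be the reply and $(d,w,s)$ an optimal dispatch.

Whenever $y'_t>y_t$, let $a<t$ be the last time with $\tilde s_a=S$, or $a=0$ if there is none. Call $(a,t]$ *tight*. The sum of $y'$ over it is $-\tilde s_a$. Every feasible dispatch therefore has $s_a=\tilde s_a$, $s_t=0$, and $d=w=0$ on it.

Let $\chi$ indicate the union of $\{t:\pi_t>\lambda\}$ and the tight intervals. By (3), $B(\chi,s)=0$. Moreover,

$$r_t=d_t+w_t-(y'_t-y_t)-h_t(\lambda)$$

is nonpositive where $\chi_t=1$ and nonnegative elsewhere. By (4), every binary vector $\chi'$ satisfies $F^\lambda(\chi')=\sum_t\chi'_tr_t+B(\chi',s)$. Hence $\chi$ is a minimizer, and the protocol can compute it.

Next, every minimizer equals the prescribed bit on each pad. Suppose not, and overwrite that pad with its bit. The first sum in (9) falls by at least $Q-1$ for every entry changed. There are two cases.

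- The bit already occurred on the pad, or the pad is shortened and so adjoins an end of the horizon carrying the same bit. Then the number of changes in $\chi$ does not increase, and neither does the number of rises.
- All $L$ entries change. Then at most one rise is added, and $(Q-1)L>S$.

Both cases contradict minimality. The restriction of $\chi$ to a query interval, with $\lambda$ equal to that query's price, is therefore an answer. $\square$

### B. Locating prices and measuring demand

We maintain a partition of the horizon into *segments* $(a,c]$. Each has a price range $[\lambda^-,\lambda^+]\subseteq[0,1]$, and the following properties hold.

- **(P1)** The values $s^\star_a,s^\star_c$ are known and belong to $\{0,S\}$.
- **(P2)** On the segment, $h_t(\lambda^+)\le d^\star_t\le h_t(\lambda^-)$.
- **(P3)** The next segment's range lies entirely weakly above this one if $s^\star_c=S$, and entirely weakly below it if $s^\star_c=0$.

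**Lemma 6** (Segmentation). *In $O((\tau/b)\log(1/\eta))$ rounds one can find such a partition with two kinds of segments. A resolved segment contains a multiple of $b$ and has $\lambda^+-\lambda^-\le\eta$. A short segment contains no multiple of $b$ and has $s^\star_a=s^\star_c$. No two short segments are adjacent.*

**Proof:** Start with $(0,T]$ and the range $[0,1]$. To split a segment, let $\lambda$ be the midpoint of its range and make the cut query

$$y_t=e_t+e^k_t-h^k_t(\lambda),\qquad\chi_a=1-s^\star_a/S,\qquad\chi_{c+1}=s^\star_c/S.$$

The end bits are allowed, because by (5) and (8) the battery can be full only at distance at least $L$ from both ends of the horizon. By (4),

$$F(\chi)=\sum_t\chi_tr_t+B(\chi,s^\star)+\text{constant},$$

where now

$$r_t=\big(d^\star_t-h_t(\lambda)\big)+\big(d^{k\star}_t-h^k_t(\lambda)\big)+w^\star_t.$$

All three terms of $r_t$ are nonpositive if $\pi^\star_t>\lambda$, and all are nonnegative otherwise. The indicator of $\{\pi^\star_t>\lambda\}$ thus minimizes $\sum_t\chi_tr_t$. It also has $B=0$, by (3) and the choice of end bits. Every answer must have both properties.

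Consequently $d^\star_t\le h_t(\lambda)$ where the answer is $1$, and $d^\star_t\ge h_t(\lambda)$ where it is $0$. The battery is full at each rise of the answer and empty at each fall. Split the segment into maximal constant runs. Give the runs of ones the upper half of the range and the runs of zeros the lower half. This preserves (P1)–(P3).

In each stage, split every segment containing a multiple of $b$. There are at most $T/b$ of them, and two that are $2+\lceil2L/b\rceil$ places apart are separated by at least $2L$ periods. By Lemma 5 and (8), a stage takes $O(\tau/b)$ rounds. After $\lceil\log_2(1/\eta)\rceil$ stages these segments are resolved.

Each maximal run of other segments has at most $b-1$ periods. By (5) and (8), $s^\star$ takes the same value at all segment boundaries of the run, so by (P3) its ranges are monotonically ordered. Merge the run into one short segment, whose range is the smallest interval containing them. This again preserves (P1)–(P3). $\square$

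**Lemma 7** (Demand at the ends of a range). *In $O(\tau\log(1/\eta)/\log(\tau+1))$ further rounds one can find $l_t,u_t\in[0,1]$ for all $t$ such that, on each segment,*

$$h_t(\lambda^+)-\eta\le l_t\le h_t(\lambda^+),\qquad h_t(\lambda^-)\le u_t\le h_t(\lambda^-)+\eta.$$

**Proof:** Fix a price $\lambda$ and an interval $(a,a+\ell]$ with $\ell\le b$. Put $H_m=\sum_{i=1}^mh_{a+i}(\lambda)$. For trial values $Z_0=0,Z_1,\dots,Z_\ell$, make the cut query with $y_{a+m}=Z_m-Z_{m-1}$ and end bits $1,0$.

All our trials will satisfy $|y_t-h_t(\lambda)|\le2$. The answer then has no rise, since zeroing everything after its first zero would save at least $S$ and cost at most $2(b-1)$. It therefore identifies an index $m\in\{0,\dots,\ell\}$ minimizing $Z_m-H_m$.

We maintain brackets $H_m\in[A_m,A_m+\Delta]$, starting with $\Delta=\frac12$ and $A_0=0$. An index $m\ge1$ is *masked* by setting $Z_m=A_m+2\Delta$. It then cannot be returned, since $Z_m-H_m>0=Z_0-H_0$.

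The first brackets are found in order of $m$. We know that $H_m\in[A_{m-1},A_{m-1}+\frac32]$. Query $(a,a+m]$ with $1,\dots,m-1$ masked and $Z_m$ in this range, so that $y_{a+m}\in[-1,\frac32]$. The answer certifies $H_m\ge Z_m$ or $H_m\le Z_m$. Two bisections suffice.

To refine all brackets, begin with no index masked and run through $i=b,b-1,\dots,1$. At level $i$, set

$$Z_m=A_m+\frac{i\Delta}{b+1}$$

for every unmasked $m\ge1$. Query repeatedly, masking each returned index, until $0$ is returned. All errors $Z_m-H_m$ lie in $[-\Delta,2\Delta]$, so the trials satisfy the required bound.

An index returned at level $i$ has $H_m$ at least its trial value. Because it was not returned earlier, $H_m$ exceeds that value by at most $\Delta/(b+1)$. An index never returned has $H_m\le A_m+\Delta/(b+1)$. Thus at most $2b$ queries divide $\Delta$ by $b+1$.

Stop when $\Delta\le\eta/2$. Each $h_t(\lambda)$ is then confined to an interval of length $\eta$, at a cost of $O(b\log(1/\eta)/\log(b+1))$ queries.

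Finally, each block $(jb,(j+1)b]$ meets at most three segments, so it needs at most six such measurements. By Lemma 5 the blocks can be handled in $O(\tau/b)$ parallel batches. The bound follows from $(b+1)^3\ge\tau+1$. $\square$

### C. Optimality of the protocol

The measurements let us build offers under which different segments barely disturb one another.

**Lemma 8** (Isolation). *Choose one period $t$ in every short segment, together with $z_t\in[l_t,u_t]$. One round gives, for every chosen $t$, a number $\gamma_t\in[0,1]$ such that*

$$\bar U_t(z)\le\bar U_t(z_t)+\gamma_t(z-z_t)+T\eta\qquad\text{for all }z\ge0.$$

**Proof:** Define

$$G_t(z,p)=\varphi_t(p)-\bar U_t(z)+pz=\max_{z'\ge0}\big[\bar U_t(z')-\bar U_t(z)-p(z'-z)\big].$$

This function is nonnegative and vanishes at $z=h_t(p)$. For $p\in[0,1]$ it is $1$-Lipschitz in $z$.

Let $\hat s$ interpolate $s^\star$ linearly between segment boundaries. It is known, it changes by at most $2$ per period, and it is constantly $0$ or $S$ on each short segment. We extend $z$ to all periods and define a comparison price $p$.

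- At a chosen period, take $p_t\in[\lambda^-,\lambda^+]$ with $|h_t(p_t)-z_t|\le\eta$. It exists by continuity, and the protocol need not know it.
- In a short segment with $\hat s=0$, take $(z_t,p_t)=(l_t,\lambda^+)$ before the chosen period and $(u_t,\lambda^-)$ after it. If $\hat s=S$, exchange these two choices.
- In a resolved segment, take $(z_t,p_t)=(l_t,\lambda^+)$.

Then $G_t(z_t,p_t)\le\eta$ for all $t$, and $B(p,\hat s)=0$ by construction and (P3).

Make the offer with $y_t=z_t+\hat s_t-\hat s_{t-1}\in[-2,3]$. It is feasible for the $\pi$-agent and respects the line limit. By (4), every $p'\ge0$ satisfies

$$D(p')=\sum_t\bar U_t(z_t)+\sum_tG_t(z_t,p'_t)+B(p',\hat s).$$

The reply has $D(\pi)\le D(p)$, so $\sum_tG_t(z_t,\pi_t)\le T\eta$. Take $\gamma_t=\min\{\pi_t,1\}$. This does not increase $G_t$, because $\varphi_t$ is constant on $[1,\infty)$. $\square$

**Theorem 9** (Round complexity). *For $T\ge1$, $S>0$, $Q\ge4$ and $0<\varepsilon\le\frac12$, Algorithm 1 loses at most $\varepsilon$ and uses $O(\tau\log(T/\varepsilon)/\log(\tau+1))$ rounds. If also $\varepsilon\le\min\{10^{-3},1/T\}$, then*

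$$R(T,S,Q,\varepsilon)=\Theta\!\left(\frac{\tau\log(1/\varepsilon)}{\log(\tau+1)}\right).$$

*All implied constants are absolute.*

**Proof:** For a segment $M=(a,c]$, let $\mathcal P_M$ be the set of $\xi=(z_t,q_t)_{t\in M}$ such that

- $l_t\le z_t\le u_t$ and $-e^k_t\le q_t\le1$;
- with consumption $z$ and some nonnegative spill, the battery moves from $s^\star_a$ to $s^\star_c$ within $[0,S]$.

This is a known polytope. By (P2) it contains the restriction $\xi^\star$ of $(d^\star,d^{k\star}-e^k)$. Put

$$W_M(\xi)=\sum_{t\in M}\big[\bar U_t(z_t)+\bar U^k_t(e^k_t+q_t)\big].$$

Points chosen from these polytopes join into a trade that is feasible for both agents and has welfare at least $\sum_MW_M$. Since $\sum_MW_M(\xi^\star)=W^\star$ and $T(T+3)\eta\le\varepsilon$, it suffices to lose at most $(T+3)\eta$ per period.

*Resolved segments.* Any $z\in[l_t,u_t]$ is within $\eta$ of $h_t(p)$ for some $p\in[\lambda^-,\lambda^+]$. Hence

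$$G_t(z,\lambda^-)\le\eta+(p-\lambda^-)\big(h_t(\lambda^-)-h_t(p)\big)\le2\eta.$$

Maximize $W_M$ over $\mathcal P_M$ with each $\bar U_t(z_t)$ replaced by $\lambda^-z_t$. This needs no further rounds and loses at most $2\eta$ per period.

*Short segments.* Run the center-of-gravity method on all of them simultaneously, each within the affine hull of its polytope. At step $r$, let $\xi_r$ be the centroid of the remaining region. At most $b$ uses of Lemma 8, together with the known slopes of $\bar U^k_t$, give a vector $\gamma^{(r)}$ with entries in $[0,1]$ such that

$$W_M(\xi)\le W_M(\xi_r)+\gamma^{(r)}\cdot(\xi-\xi_r)+|M|T\eta\qquad(\xi\in\mathcal P_M).\tag{10}$$

If the linear term vanishes on $\mathcal P_M$, select $\xi_r$. Otherwise discard the points where it is negative.

Grünbaum's theorem [11] states that a hyperplane through the centroid of a convex body leaves at least a fraction $1/\mathrm e$ of the volume on each side. After $O(b\log(1/\eta))$ steps, less than a fraction $\eta^{2b}$ remains.

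The dimension is at most $2b$. So for each $\xi\in\mathcal P_M$, some point $(1-\eta)\xi+\eta\xi'$ with $\xi'\in\mathcal P_M$ has been discarded. At the step that discarded it,

$$\gamma^{(r)}\cdot(\xi-\xi_r)<\eta\,\gamma^{(r)}\cdot(\xi-\xi')\le3|M|\eta.$$

By the minimax theorem, there are convex weights $\alpha_r$ with

$$\sum_r\alpha_r\gamma^{(r)}\cdot(\xi-\xi_r)\le3|M|\eta\qquad\text{for all }\xi\in\mathcal P_M.$$

They can be computed from known data. Select $\sum_r\alpha_r\xi_r$. By concavity and (10), its loss relative to $\xi^\star$ is at most $|M|(T+3)\eta$.

This last phase takes $O(b^2\log(1/\eta))$ rounds. Both $b^2$ and $\tau/b$ are $O(\tau^{2/3})$, so the cost of Lemma 7 dominates. The matching lower bound is Theorem 4. $\square$

## V. Conclusions

For $Q\ge4$ and $\varepsilon\le\min\{10^{-3},1/T\}$, storage duration determines the worst-case length of a quantity-led negotiation in our model. Each further digit of accuracy costs $\Theta(\tau/\log(\tau+1))$ rounds on average.

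The effect is already visible at $\varepsilon=10^{-3}$. A battery that fills in one period permits $O(\log(T+1))$ rounds, whereas one that takes the whole horizon forces at least $T/5$. Thus no deterministic change to the step limits or update rule of [1] can remove the worst-case dependence on storage. Our constants are too coarse to predict the iteration counts simulated there.

Several limitations remain. First, the lower bound covers deterministic protocols, and its instances use satiation and spill rather than the strictly increasing utilities assumed in the convergence theorem of [1]. Second, the battery is lossless and initially empty, and its converter does not bind. Third, the lower bound carries over to any larger class of markets that contains our instances, but the matching protocol assumes a single $q$-agent without storage. Lastly, that protocol makes exploratory offers the $q$-agent may be unable to deliver, and it does not set payments. Whether the same bound is attainable when every offer must be feasible for both agents is open.
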